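# Safe Extremum Seeking Beyond a Unique KKT Point: Semi-Global Stability on Contractible Safe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present an extremum seeking (ES) controller that minimizes an unknown static objective under one unknown smooth barrier constraint with regular boundary. The objective is locally Lipschitz and has a unique constrained minimizer. If the safe set is unbounded, the objective must also be coercive on it, and smooth and free of Karush–Kuhn–Tucker (KKT) points far away. On a contractible safe set we prove semi-global practical convergence to the global minimizer, with practical safety, from all safe initial conditions and from those that ascent of the barrier makes safe. The transient bound contains a budget, which must exceed the depth of the spurious wells. Without spurious local minima we obtain semi-global practical asymptotic stability, whatever other KKT points are present. For smooth problems with finitely many KKT points, this class cannot be enlarged by any continuous model-free scheme tuned through sufficiently small or large constants. With one switch, a connected safe set is enough. The results are qualitative and give no bound on the search time.

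## I. Introduction

We study the problem

$$\min J(\theta)\quad\text{subject to}\quad h(\theta(t))\ge 0\ \text{ for all } t\ge0, \tag{1}$$

where the static maps $J$ and $h$ are unknown and are measured at the applied input $\theta(t)$. Williams, Krstic and Scheinker [1] combine ES with a quadratic program (QP) safety filter. Their main result is that, on any ball of initial conditions and for any $\nu,\delta>0$, a sufficiently fine tuning gives

$$\|\theta(t)-\theta^*\|\le\beta(\|\theta_0-\theta^*\|,\,t/T)+\nu, \tag{2}$$

$$h(\theta(t))\ge h(\theta_0)e^{-ct}-\delta . \tag{3}$$

Here $\theta^*$ is the constrained minimizer, $\beta\in\mathcal{KL}$ does not depend on the ball or on $\nu$, and $T$ and $c$ depend on the tuning. They assume that $J$ is smooth and that $\theta^*$ is its only KKT point. Unbounded safe sets also need a condition on the angle between $\nabla J$ and $\nabla h$. We ask for which problems (2) and (3) can be achieved at all.

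The QP design is developed further in [2], given an assignable rate of attractivity in [3], and extended to several constraints in [4], again under a unique KKT point. That hypothesis cannot be dropped for these designs, since every KKT point is an equilibrium of the filtered gradient flow they approximate. Barrier methods are used in [5] for convex problems, and in [6], which proves strict safety from interior initial conditions and local convergence. In unconstrained ES, local minima can sometimes be removed by a large dither [7], [8], but such a dither does not respect an unknown constraint. Safe Bayesian optimization [9] explores globally, using prior bounds on the regularity of the maps.

Topology also restricts what is possible. Domains of attraction are contractible [10], dynamic feedback does not remove this obstruction [11], and bounded obstacles obstruct safe stabilization [12]. Hybrid ES overcomes such obstructions on compact manifolds and around an obstacle [13], [14]. Our necessity argument for contractibility is of this classical kind. The main contribution is the converse: one model-free differential equation works on every contractible safe set, without knowing the set.

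Under Assumptions 1–3 below, which are weaker than those of [1], we prove the following.

- If the safe set is contractible and $\theta^*$ is the only local minimizer, then (2) and (3) hold, with any assigned $c$. Other KKT points are allowed, and no angle condition is needed. On a compact safe set, $J$ need only be locally Lipschitz (Theorem 7).
- With other local minimizers, the input still converges practically to the global one, and (2) holds with a budget added to the first argument of $\beta$ (Theorem 7).
- With one state-triggered switch, "contractible" can be replaced by "connected" (Theorem 8).
- For smooth problems with finitely many KKT points, the two conditions in the first item are also necessary, for the class of schemes defined in Section VI (Corollary 11).

Several ingredients are borrowed. Searching a dense family of controllers goes back to Mårtensson [15], the depth of a well to Hajek [16], and the inverse barrier to interior point methods [17]. Alternating descent with large moves is the idea of basin hopping [18]. Trying all moves in turn while keeping the target absorbing is a familiar way to synchronize an automaton.

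The generality has a price. Our algorithm differs from that of [1] and runs on a finite schedule started at switch-on. It contains an exhaustive search, so $T$ may be enormous, and $1/T$ is not tied to $c$ as it is in [1]. We determine what is achievable and make no claim of efficiency.

**Notation:** $B_r(x)$ is the closed Euclidean ball and $B_r=B_r(\theta^*)$. We write $[x]_+=\max\{x,0\}$ and $\sigma(x)=\min\{[x]_+,1\}$. A function is $C^{1,1}$ if its gradient exists and is locally Lipschitz. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The safe set is $\mathcal C=\{h\ge0\}$, and $X=\{h>0\}$. A point $x\in\mathcal C$ is a KKT point of a function $G$ if $\nabla G(x)=\lambda\nabla h(x)$ for some $\lambda\ge0$ with $\lambda h(x)=0$. We then call $G(x)$ a KKT value. Local minimizers are always relative to $\mathcal C$.

## II. Algorithm Design

The states are $\hat\theta,w,p\in\mathbb R^n$ and $\eta,m\in\mathbb R$, so the dimension is $3n+2$, as in [1]. The design constants are $\kappa,b,\mu,a,k>0$ and positive integers $N,Q$. From the measurements we form

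$$P(\theta)=\tfrac12[\mu-h(\theta)]_+^2,\qquad W(\theta)=F(\theta)+\frac{\mu^2}{\max\{h(\theta),a\}},$$

$$F(\theta)=1-\big[1-\|\theta-p\|^2\big]_+^2+\big[J(\theta)-m-\kappa\big]_+^2 .$$

Fix an enumeration $q_1,q_2,\dots$ of the polynomial maps $q:\mathbb R\times\mathbb R^n\to\mathbb R^n$ with rational coefficients and $q(0,\cdot)=0$. Put $u_j(s,w)=\partial q_j(s,w)/\partial s$. For compact $K$, the Weierstrass theorem shows that the $q_j$ uniformly approximate every continuous map $[0,1]\times K\to\mathbb R^n$ that vanishes at $s=0$.

Time is divided into slots. Each slot has a local time $s\in[0,1]$, and a prime denotes $d/ds$. The first slot lasts $k$ seconds and every other slot lasts $1/k$ seconds. A state that is not mentioned in a slot stays constant, and $\theta=\hat\theta$ except in a descent.

*Descent on $\Phi$.* With $v(\tau)=[\sin2\pi\tau,\dots,\sin2\pi n\tau]^T$ and $\omega=\lceil a^{-3}\rceil$,

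$$\theta=\hat\theta+a\,v(\omega s),\qquad \hat\theta'=-\frac{2N}{a}\Phi(\theta)\,v(\omega s). \tag{4}$$

*Read.* $\ \eta'=(J(\theta)-\eta)/a$ and $m'=(J(\theta)-m)/a$.

*Probe $j$.* This takes two slots. In the first $\hat\theta'=g(\theta)u_j(s,0)$, and in the second $\hat\theta'=-g(\theta)u_j(1-s,0)$, where

$$g(\theta)=\sigma\big(Q(\eta+b-J(\theta))\big)\,\sigma\big(Qh(\theta)-1\big).$$

In both slots,

$$m'=-\frac{[m-J(\theta)]_+}{a},\qquad p'=\sigma\big(Q(m-J(\theta))+2\big)\frac{\theta-p}{a}. \tag{5}$$

*Hold.* $\ w'=(\theta-w)/a$ and $\eta'=(W(\theta)-\eta)/a$.

*Transfer $j$.*

$$\hat\theta'=\sigma(\kappa\eta-1)\,\sigma\big(4-W(\theta)\big)\,u_j(s,w). \tag{6}$$

The schedule has three stages.

1. **Recovery:** one descent on $P$.
2. **Survey:** a read, then probes $1,\dots,Q$.
3. **Gathering:** for $j=1,\dots,N$, a descent on $W$, a hold and transfer $j$; then a last descent on $W$.

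All states are constant after $T=k+(2Q+3N+2)/k$. The dither vanishes at the ends of each slot, so $\theta$ is continuous. For locally Lipschitz $J$ and $h$, the closed loop is a differential equation that is locally Lipschitz in the state and piecewise continuous in time. The constant $k$ changes only the speed along the trajectory.

Recovery brings the input into $X$. The survey makes round trips and records the best value in $m$ and its location in $p$. Gathering then moves every initial condition to that location, continuously and without a map of $\mathcal C$.

## III. Assumptions

**Assumption 1** (Objective). $J:\mathbb R^n\to\mathbb R$ is locally Lipschitz, the sets $\mathcal C\cap\{J\le\ell\}$ are compact, and $J$ has a unique minimizer $\theta^*$ on $\mathcal C$. We write $J^*=J(\theta^*)$.

**Assumption 2** (Barrier). $h:\mathbb R^n\to\mathbb R$ is $C^{1,1}$, $\mathcal C$ is nonempty, and $\nabla h\ne0$ where $h=0$. The initial conditions lie in a closed set $\mathcal D\supseteq\mathcal C$ from which every solution of $\dot x=\nabla h(x)$ reaches $\mathcal C$ in finite time.

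**Assumption 3** (Far Field). There is $R\ge1$ such that $J$ is $C^{1,1}$ near each point of $\mathcal C\setminus B_R$, and none of these points is a KKT point of $J$.

The choice $\mathcal D=\mathcal C$ is always allowed. Assumption 3 holds automatically when $\mathcal C$ is compact.

By Assumption 2, $\mathcal C$ is a manifold with boundary whose interior is $X$. Hence $\mathcal C$ is locally path connected, $X$ is dense in $\mathcal C$, and the two are homotopy equivalent. Each point of $\mathcal C$ has arbitrarily small open neighborhoods $U$ with $U\cap X$ contractible. By Whitehead's theorem [19, Thm. 4.5], the open set $X$ is contractible if each of its compact subsets can be contracted to a point within $X$.

We often use the *inward flow* $\Psi_s$, which is the flow of $\chi\nabla h$ for a smooth, compactly supported $\chi\ge0$. It does not decrease $h$. For $s>0$ it maps $\mathcal C\cap\{\chi>0\}$ into $X$.

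Define the *depth* of the problem by

$$d^*=\sup_{x\in\mathcal C}\ \inf_{\xi}\ \max_{s}\ \big(J(\xi(s))-J(x)\big),$$

where $\xi$ ranges over paths in $\mathcal C$ from $x$ to $\theta^*$, and $\inf\emptyset=\infty$.

**Proposition 1.** *Let Assumptions 1–2 hold. If $\theta^*$ is the only local minimizer, then $d^*=0$. If Assumption 3 holds and $\mathcal C$ is connected, then $d^*<\infty$.*

*Proof.* Take $x\in\mathcal C$ and $\epsilon>0$. The component $O$ of $\mathcal C\cap\{J<J(x)+\epsilon\}$ containing $x$ is path connected and open in $\mathcal C$. The minimum of $J$ on its compact closure is at most $J(x)$, so it is attained in $O$. Thus $O$ contains a local minimizer, which proves the first claim.

Under Assumption 3 all local minimizers lie in $\mathcal C\cap B_R$. If $\mathcal C$ is connected, the components of $\theta^*$ in the sets $\mathcal C\cap\{J<\ell\}$ form an increasing open cover of $\mathcal C$. One of them contains the compact set $\mathcal C\cap B_R$, and for that $\ell$ we get $d^*\le\ell-J^*$. ∎

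The hypotheses of [1] are a special case. There $\|\nabla h\|$ has a lower bound $L>0$ on each set $\{\rho\le h\le0\}$. An ascent trajectory from level $\rho$ then reaches $\mathcal C$ within time $|\rho|/L^2$ and length $|\rho|/L$, so we may take $\mathcal D=\mathbb R^n$. Assumptions 1 and 3 of [1] make $\theta^*$ the only KKT point, and its Assumption 5 or 6 gives compact sublevel sets. Thus our assumptions hold and $d^*=0$. The safe set is contractible by Remark 1 below.

## IV. Convergence of the Exact Algorithm

We first study recovery and gathering with exact gradients and with $(p,m)=(\theta^*,J^*)$. Assumptions 1–2 hold throughout this section.

**Lemma 2** (Recovery). *There is $\alpha_1\in\mathcal K_\infty$ with the following property. Given $\Delta>0$, for all small $\mu$ and then all large $N$, every solution of $x'=-N\nabla P(x)$ with $x(0)\in\mathcal D\cap B_\Delta$ exists on $[0,1]$, has $h(x(s))$ nondecreasing, and satisfies*

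$$h(x(1))\ge\mu/2,\qquad \|x(s)-\theta^*\|\le\alpha_1(\|x(0)-\theta^*\|)+\sqrt\mu .$$

*Proof.* Let $\psi_t$ be the flow of $\nabla h$, and let $\tau(x)$ be the first time at which $\psi_t(x)\in\mathcal C$. We have $h<0$ before that time and $h>0$ just after it, so $\tau$ is continuous on $\mathcal D$. Hence the sets

$$K_r=\{\psi_t(x):x\in\mathcal D\cap B_r,\ 0\le t\le\tau(x)\}$$

are compact and shrink to $\theta^*$ as $r\to0$. Choose $\alpha_1\in\mathcal K_\infty$ with $K_r\subset B_{\alpha_1(r)}$.

The set $K_\Delta\cap\{h\le0\}$ contains no zero of $\nabla h$. So there are $L,\mu_0>0$ such that $\|\nabla h\|\ge L$ on this set and on $B_{\alpha_1(\Delta)+1}\cap\{0\le h\le\mu_0\}$. Let $\mu<\min\{1,\mu_0,L^2\}$.

The equation is $x'=N[\mu-h]_+\nabla h$. If $h(x(0))\ge\mu$, the solution is constant. Otherwise it follows an orbit of $\psi$ with $h<\mu$. It stays in $K_r$, where $r=\|x(0)-\theta^*\|$, until it is in $\mathcal C$. From then on $\|x'\|\le h'/L$, so it travels at most $\mu/L\le\sqrt\mu<1$ further. Finally $(\mu-h)'\le-NL^2(\mu-h)$, which gives $h(x(1))\ge\mu/2$ for large $N$. ∎

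**Remark 1.** If $\mathcal D=\mathbb R^n$, then $x\mapsto\psi_{\tau(x)}(x)$ retracts $\mathbb R^n$ onto $\mathcal C$, so $\mathcal C$ is contractible.

**Lemma 3** (Sublevel Sets). *Let $G$ be $C^{1,1}$ near $\mathcal C$, with compact sublevel sets in $\mathcal C$. Suppose $G(\theta^*)=0$ and $G>0$ elsewhere on $\mathcal C$. Put $V=G+\mu^2/h$ on $X$ and $X_\ell=\{x\in X:V(x)\le\ell\}$. For fixed positive levels and all small $\mu$:*

1. *If $[\ell_1,\ell_2]$ contains no KKT value of $G$, it contains no critical value of $V$. Then $X_{\ell_1}$ is a deformation retract of $X_{\ell_2}$, and the flow of $-\nabla V$ carries $X_{\ell_2}$ into $X_{\ell_1}$ in a uniformly bounded time.*
2. *If $(0,\ell]$ contains no KKT value of $G$, then $X_\ell$ is contractible.*
3. *If $[\ell,\infty)$ contains no KKT value of $G$ and $\mathcal C$ is contractible, then $X_\ell$ is contractible.*

*In particular, if $\theta^*$ is the only KKT point of $G$, then $\mathcal C$ is contractible.*

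*Proof.* Each $X_\ell$ is compact, because $G\le\ell$ and $h\ge\mu^2/\ell$ on it. It is nonempty for small $\mu$, because $X$ is dense in $\mathcal C$.

For 1), suppose $\mu_i\to0$ and $x_i$ is a critical point of the corresponding $V$, with value in $[\ell_1,\ell_2]$. Along a subsequence $x_i\to x\in\mathcal C$. We have $\nabla G(x_i)=\lambda_i\nabla h(x_i)$ with $\lambda_i=\mu_i^2/h(x_i)^2$. If $h(x)>0$, then $\lambda_i\to0$. If $h(x)=0$, then $\lambda_i$ converges because $\nabla h(x)\ne0$. In both cases $x$ is a KKT point and $V(x_i)-G(x_i)=\lambda_ih(x_i)\to0$. So $G(x)\in[\ell_1,\ell_2]$, a contradiction. Thus $\|\nabla V\|$ has a positive lower bound on the compact band $\{\ell_1\le V\le\ell_2\}$. This bounds the crossing time, and the flow of $-\nabla V/\|\nabla V\|^2$ gives the deformation retraction.

For 2) and 3), let $U$ be open with $U\cap X$ contractible, and suppose $K=\mathcal C\cap\{G\le\ell_0\}\subset U$ with $\ell_0>0$. Apply the inward flow to $K$ for unit time, with $\chi=1$ on $K$ and $\chi$ supported in $U$. Then apply a contraction of $U\cap X$. This gives a homotopy $\Gamma$ in $U\cap\mathcal C$, independent of $\mu$, from the inclusion of $K$ to a constant. By compactness there is $h_0>0$ with

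$$h(\Gamma(s,x))\ge\min\{h(x),h_0\}.$$

Let $\bar G=\max G\circ\Gamma$. If $\mu^2\le\ell_0h_0$ and $x\in X_{\ell_0}$, then $V(\Gamma(s,x))\le\bar G+\ell_0$. So $X_{\ell_0}$ contracts within $X_{\ell'}$ for any $\ell'\ge\bar G+\ell_0$.

In case 2), take a neighborhood $U$ of $\theta^*$ on which $G<\ell/2$, a small $\ell_0\le\ell/2$, and $\ell'=\ell$. In case 3), take $U=\mathbb R^n$, $\ell_0=\ell$ and $\ell'=\bar G+\ell$. By 1), the inclusion $X_{\ell_0}\to X_{\ell'}$ is a homotopy equivalence. It is also null-homotopic, so both sets are contractible.

Finally, any compact subset of $X$ lies in $X_\ell$ for some $\ell$ independent of $\mu\le1$. The last claim follows from 2) and Whitehead's theorem. ∎

We now add Assumption 3 and choose $\kappa$. Let $F_*$ denote $F$ with $(p,m)=(\theta^*,J^*)$.

There is $r_0\in(0,1)$ such that $\|\theta-\theta^*\|^2$ has no KKT point in $B_{r_0}\setminus\{\theta^*\}$. Indeed, such a point $y$ has $h(y)=0$ and $\theta^*-y=-\lambda\nabla h(y)$ with $\lambda>0$. Therefore

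$$h(\theta^*)=-\|\nabla h(y)\|\,\|\theta^*-y\|+O(\|\theta^*-y\|^2).$$

If such points accumulated at $\theta^*$, we would have $h(\theta^*)=0$ and $\nabla h(\theta^*)\ne0$, and the right side would eventually be negative. Fix

$$\kappa>\max\Big\{3/r_0^2,\ \max_{B_R}J-J^*\Big\}. \tag{7}$$

For $m$ near $J^*$, the term of $F$ containing $J$ vanishes near $B_R$. So $F$ is jointly $C^{1,1}$ in $(\theta,p,m)$ near $\mathcal C\times\{(\theta^*,J^*)\}$, and $G=F_*$ satisfies the hypotheses of Lemma 3.

A point of $\mathcal C$ with $J>J^*+\kappa$ lies outside $B_R\supseteq B_1$. There $\nabla F_*$ is a positive multiple of $\nabla J$, so the point is not a KKT point of $F_*$. Hence $F_*\le1$ at all its KKT points. Those other than $\theta^*$ lie outside $B_{r_0}$, where $F_*\ge r_0^2$. Thus

$$\text{all KKT values of }F_*\text{ lie in }\{0\}\cup(3/\kappa,\,1]. \tag{8}$$

From now on $V=F_*+\mu^2/h$. In *exact gathering*, a descent is $x'=-N\nabla V(x)$, a hold sets $w=x$ and $\eta=V(x)$, and a transfer is (6) with $V$ in place of $W$.

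**Lemma 4** (Gathering). *Let Assumptions 1–3 and (7) hold, and let $\mathcal C$ be contractible. Fix $\bar\ell\ge4$ and $\ell_0\in(0,1/\kappa]$. For all small $\mu$ and then all large $N$, exact gathering from any $x_1\in X_{\bar\ell}$ ends in $X_{\ell_0}$, and $V\le\min\{\bar\ell,\,2\kappa V(x_1)\}$ throughout.*

*Proof.* By (8) and Lemma 3, for small $\mu$ the sets $X_{2/\kappa}$ and $X_2$ are contractible. For large $N$, each descent maps $X_{\bar\ell}$ into $X_2$ and $X_{3/\kappa}$ into $X_{\ell_0}$.

A transfer from $X_2$ stays in $X_4$, since its vector field vanishes where $V\ge4$. Hence every transfer starts in $X_2$. A transfer from $X_{1/\kappa}$ does not move. So once a descent ends in $X_{\ell_0}$, the state remains in $X_{\ell_0}$.

If $V(x_1)\le3/\kappa$, it follows that $V$ never increases. Otherwise $V\le\max\{V(x_1),4\}\le2\kappa V(x_1)$. This proves the bound. It remains to find one transfer that maps all of $X_2$ into $X_{3/\kappa}$.

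The inclusion $X_{2/\kappa}\to X_2$ is a homotopy equivalence, since both sets are contractible. The gradient flow across the band $\{2/\kappa\le V\le3/\kappa\}$ gives $X_{2/\kappa}$ a mapping cylinder neighborhood in $X_2$. A subspace with such a neighborhood, whose inclusion is a homotopy equivalence, is a strong deformation retract [19, Example 0.15, Cor. 0.20]. So there is a continuous $H:[0,1]\times X_2\to X_2$ with

$$H(0,x)=x,\qquad H(1,x)\in X_{2/\kappa},\qquad H(s,x)=x\ \text{ for }x\in X_{2/\kappa}.$$

Choose $\gamma>0$ so that the $\gamma$-neighborhoods of $X_2$ and $X_{2/\kappa}$ lie in $X_3$ and $X_{3/\kappa}$, respectively. Choose $j$ with

$$\|x+q_j(s,x)-H(s,x)\|<\gamma\quad\text{on }[0,1]\times X_2 .$$

This index depends on $\mu$ but not on $N$. Consider transfer $j$ from $x\in X_2$.

If $V(x)\ge2/\kappa$, both factors $\sigma$ in (6) equal one along the curve $x+q_j(s,x)$. This curve is therefore the solution, and it ends in $X_{3/\kappa}$.

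If $V(x)<2/\kappa$, then $\|q_j(s,x)\|<\gamma$. The solution is $x+\sigma(\kappa V(x)-1)q_j(s,x)$, which stays in $X_{3/\kappa}$.

For $N\ge j$, the descent that follows transfer $j$ thus ends in $X_{\ell_0}$. ∎

## V. Safe Extremum Seeking of Static Maps

We return to the measured dynamics. The first lemma is a standard averaging estimate, proved here in the form we need.

**Lemma 5** (Descent). *Fix $N$. Let $\Phi$ be $C^{1,1}$ on a neighborhood of a compact set that contains a solution of $x'=-N\nabla\Phi(x)$ on $[0,1]$. Run (4) with a function $\tilde\Phi$. On that neighborhood, suppose $\tilde\Phi$, its gradient and the Lipschitz constant of its gradient have fixed bounds, and $\|\nabla\tilde\Phi-\nabla\Phi\|\le\epsilon$. If $\|\hat\theta(0)-x(0)\|\le\epsilon$ and $a+\epsilon$ is small, then $\|\theta(s)-x(s)\|=O(a+\epsilon)$, uniformly in $s$ and in the solution.*

*Proof.* While $\hat\theta$ is near the compact set, Taylor expansion gives

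$$\hat\theta'=-N\nabla\tilde\Phi(\hat\theta)-\frac{2N}{a}\tilde\Phi(\hat\theta)v-N(2vv^T-I)\nabla\tilde\Phi(\hat\theta)+O(a),$$

with $v=v(\omega s)$. Both $v$ and $2vv^T-I$ are periodic with zero mean, so their integrals in $s$ are $O(a^3)$. The functions $\tilde\Phi(\hat\theta(s))$ and $\nabla\tilde\Phi(\hat\theta(s))$ have Lipschitz constants $O(1/a)$. Integration by parts shows that the second and third terms have integrals $O(a)$. Hence

$$\hat\theta(s)=x(0)-N\int_0^s\nabla\Phi(\hat\theta)+O(a+\epsilon).$$

Gronwall's inequality gives the estimate. For small $a+\epsilon$, the estimate also keeps $\hat\theta$ near the compact set up to $s=1$. ∎

**Lemma 6** (Survey). *Let Assumptions 1–2 hold. Fix $b>d^*$, a compact $K\subset X$, and $\epsilon,\Delta>0$. For all large $Q$ and then all small $a$, a survey started from $\theta=x\in K$ and $\|(p,\eta,m)\|\le\Delta$ has these properties:*

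1. *$\theta$ stays in the set $\{J\le J(x)+2b,\ h\ge1/Q\}$ and ends at $x$.*
2. *At the end, $\|p-\theta^*\|\le\epsilon$ and $|m-J^*|\le\epsilon$.*
3. *The final $m$ is within $1/(2Q)$ of the least value of $J$ visited.*

*Proof.* Choose $\epsilon'\in(0,\epsilon/2]$ with $\mathcal C\cap\{J\le J^*+2\epsilon'\}\subset B_{\epsilon/2}$.

Each $x\in K$ is joined to $\theta^*$ by a path in $\mathcal C$ on which $J<J(x)+b$. Follow the inward flow from $x$ for a short time, and then follow the image of this path under that flow. We obtain a path in $X$ from $x$, on which $J<J(x)+b$, ending where $J<J^*+\epsilon'$. Some curve $x+q_j(s,0)$ has the same properties, and they persist when $x$ is varied slightly.

By compactness there are $j_0$ and $\gamma\in(0,b]$ such that each $x\in K$ has an index $j\le j_0$ with

$$h\ge\gamma,\quad J\le J(x)+b-\gamma\quad\text{along }x+q_j(s,0), \tag{9}$$

and with $J<J^*+\epsilon'$ at the endpoint. Let $Q\ge\max\{j_0,2/\gamma,3/\epsilon'\}$. Below, $o(1)$ refers to $a\to0$ and is uniform in the initial states.

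After the read, $\eta$ and $m$ equal $J(x)+o(1)$. Take $a$ so small that $|\eta-J(x)|\le\gamma/2$. The gate $g$ vanishes outside the compact set $\{J\le\eta+b,\ h\ge1/Q\}$. This set contains $x$, so the solution stays in it. By uniqueness, the second slot of each probe retraces the first, so every probe starts and ends at $x$. This proves 1). Moreover $g=1$ along the curve in (9), so the corresponding probe follows that curve.

Let $s\in[0,2Q]$ now run through all the probes, and put $y(s)=J(\theta(s))$. This function has a Lipschitz constant $\Lambda>0$ independent of $a$. Its minimum $y_0\in[J^*,J^*+\epsilon']$ is attained at some $s_0\le2Q-1$.

By (5), $m$ is nonincreasing and $m\ge\min\{m(0),y_0\}\ge y_0-o(1)$. The function $z=[m-y]_+$ satisfies $z'\le-z/a+\Lambda$ almost everywhere, so $z=o(1)$. Hence, for small $a$,

$$|m(s)-y_0|\le\frac1{2Q}\quad\text{for all }s\ge s_0 .$$

This proves 3) and the claim about $m$ in 2).

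For $s\ge s_0$, the gate in the equation for $p$ is positive only if $y<y_0+3/Q\le J^*+2\epsilon'$, and then $\theta\in B_{\epsilon/2}$. The gate equals one for a time at least $\min\{1,1/(2Q\Lambda)\}$ after $s_0$. Solving the linear equation, the final $p$ is a convex combination of $p(s_0)$, with weight $o(1)$, and a point of $B_{\epsilon/2}$. The point $p(s_0)$ lies in the convex hull of $p(0)$ and the visited inputs, so it is bounded independently of $a$. This proves 2). ∎

A tuning is *sufficiently fine* if $\mu$ is small, $N$ is large, $Q$ is large, $a$ is small and $k$ is small, in this order. Each threshold may depend on the problem and on the quantities fixed before it.

**Theorem 7** (Semi-Global Practical Stability and Safety). *Let Assumptions 1–3 hold and let $\mathcal C$ be contractible. Then $d^*<\infty$, and for every sufficiently large $\kappa$ there is $\beta\in\mathcal{KL}$ with the following property.*

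*Fix any $b>d^*$ and $c,\Delta,\nu,\delta>0$. For every sufficiently fine tuning, all solutions with $\theta_0=\hat\theta(0)\in\mathcal D\cap B_\Delta$ and $\|(w,p,\eta,m)(0)\|\le\Delta$ exist for $t\ge0$ and satisfy:*

1. *$\|\theta(t)-\theta^*\|\le\nu$ for $t\ge T$, and for all $t\ge0$,*
$$\|\theta(t)-\theta^*\|\le\beta(\|\theta_0-\theta^*\|+b,\ t/T)+\nu. \tag{10}$$
2. *The safety bound (3) holds for all $t\ge0$.*
3. *For $t\ge k$ we have $h(\theta(t))>0$, and $\frac{d}{dt}h(\theta)+ch(\theta)\ge0$ almost everywhere. If $h(\theta_0)\ge\delta$, then $h(\theta(t))>0$ for all $t\ge0$.*

*If $\theta^*$ is the only local minimizer, then (2) holds for all sufficiently small $b$, with $\beta(2\,\cdot,\cdot)$ in place of $\beta$.*

*Proof.* Proposition 1 gives $d^*<\infty$. Fix $\kappa$ as in (7). Both $J-J^*$ and $F_*$ are continuous on $\mathcal C$, vanish only at $\theta^*$, and have compact sublevel sets. So there are $\alpha_2,\alpha_3\in\mathcal K_\infty$ such that, on $\mathcal C$,

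$$\|\theta-\theta^*\|\le\alpha_2(\min\{J-J^*,F_*\}),\qquad \max\{J-J^*,F_*\}\le\alpha_3(\|\theta-\theta^*\|).$$

Define

$$\rho(r)=\alpha_1(r)+2r,\qquad \ell(r)=\alpha_3(\rho(r))+2r,\qquad \alpha(r)=\rho(r)+\alpha_2(2\kappa\,\ell(r)),$$

and $\beta(r,s)=\alpha(r)e^{1-s}$. These functions depend only on the problem and on $\kappa$. Write $r=\|\theta_0-\theta^*\|+b$.

*Choice of $\mu$ and $N$.* Put $\bar\ell=\max\{4,\ell(\Delta+b)\}$, and take $\ell_0\in(0,1/\kappa]$ with $\alpha_2(\ell_0)\le\nu/2$. Choose $\mu$ and then $N$ so that Lemmas 2 and 4 apply and $\max\{\sqrt\mu,2\mu\}\le b$.

Exact recovery stays within $\rho(r)-b$ of $\theta^*$. It ends at a point $x_1$ with $h(x_1)\ge\mu/2$, so

$$V(x_1)\le\alpha_3(\rho(r))+2\mu\le\ell(r)\le\bar\ell .$$

Exact gathering from $x_1$ stays in $X_{\bar\ell}\cap B_{\alpha(r)}$ and ends in $B_{\nu/2}$.

*Accuracy needed for gathering.* Suppose the actual gathering starts within $\epsilon$ of $x_1$, with $\|p-\theta^*\|\le\epsilon$ and $|m-J^*|\le\epsilon$, and with $w,\eta$ in a fixed bounded set. The states $p,m$ are constant during this stage. Take a small compact neighborhood $Y\subset X$ of $X_{\bar\ell}$. For small $a$ and $\epsilon$, on $Y$ we have $W=F+\mu^2/h$, and both $W-V$ and its gradient are $O(\epsilon)$.

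We compare with exact gathering slot by slot. Lemma 5 applies to each descent. Each hold ends with $w-\theta$ and $\eta-W(\theta)$ of order $e^{-1/a}$. In each transfer the right side is Lipschitz in $(\theta,w,\eta)$ and differs from the exact one by $O(\epsilon)$, so Gronwall's inequality applies.

There are $3N+1$ slots, so the error in $\theta$ is $O(a+\epsilon)$ throughout, with a constant independent of $Q$. Fix $\epsilon$ so that, for all small $a$, this error is at most $\nu/2$ and $\theta$ stays in $Y$.

*Choice of $Q$ and $a$.* By Lemma 5, the actual recovery follows the exact one within $O(a)$. For small $a$ it therefore stays in $B_{\rho(r)}$ and satisfies

$$h(\theta(t))\ge h(\theta_0)-\delta/2\qquad(0\le t\le k). \tag{11}$$

It ends within $\epsilon$ of $x_1$, in the compact set $K=B_{\rho(\Delta+b)}\cap\{h\ge\mu/4\}$. Choose $Q$ and then $a$ so that Lemma 6 also applies, with this $K$ and $\epsilon$.

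During the survey $J-J^*\le\ell(r)$, so $\theta\in B_{\alpha(r)}$. The survey returns to its starting point and delivers $p,m$ with the required accuracy. It leaves $w$ unchanged and $\eta$ bounded independently of $Q$ and $a$.

We conclude that $\|\theta(t)-\theta^*\|\le\alpha(r)+\nu$ for $t\le T$, and $\|\theta(t)-\theta^*\|\le\nu$ for $t\ge T$. This is 1).

*Choice of $k$.* After recovery, all trajectories lie in one compact subset of $X$, on which $h\ge h_{\min}>0$. They also satisfy $|dh(\theta)/ds|\le\Lambda'$. Neither constant depends on $k$. If $k\Lambda'\le ch_{\min}$, then $\dot h\ge-ch$ almost everywhere for $t\ge k$. Together with (11), this gives 3).

Require also $ck\max_{B_\Delta}|h|\le\delta/2$. Then $h(\theta_0)e^{-ct}\le h(\theta_0)+\delta/2$ for $t\le k$, so (11) implies (3) on that interval. For $t\ge k$, (3) follows from $h>0$ if $h(\theta_0)\le\delta/2$. Otherwise it follows from

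$$h(\theta(t))\ge\big(h(\theta_0)-\delta/2\big)e^{-c(t-k)} .$$

This is 2).

Finally, suppose $\theta^*$ is the only local minimizer. Then $d^*=0$, so every $b>0$ is allowed. Use $\beta(r_1+b,s)\le\beta(2r_1,s)+\beta(2b,0)$, take $b$ with $\beta(2b,0)\le\nu/2$, and apply (10) with $\nu/2$. ∎

Contractibility was used only in gathering. That stage can be replaced if a discontinuous decision is allowed. In the *switched algorithm*, the survey is followed by a repetition of its $Q$ probes with $p$ and $m$ frozen. The motion stops permanently at the first instant when $J(\theta)\le m+1/Q$.

**Theorem 8** (Connected Safe Sets). *Let Assumptions 1–2 hold and let $d^*<\infty$. This is the case if $\mathcal C$ is connected and Assumption 3 holds. Then the switched algorithm satisfies all conclusions of Theorem 7, with $T=k+(4Q+1)/k$.*

*Proof.* Define $\beta$ as before, omitting $F_*$ and taking $\kappa=1$. Treat recovery and survey as before. Take $\epsilon$ with $\alpha_2(2\epsilon)\le\nu$, and $Q\ge1/\epsilon$.

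Since $\eta$ is unchanged, the repeated probes trace the same curve as the survey. By Lemma 6, part 3), the stopping condition is met. At the stopping point $J\le m+1/Q\le J^*+2\epsilon$, so $\theta\in B_\nu$. The choice of $k$ and the remaining claims are unchanged. ∎

## VI. Necessity of the Conditions

The first result applies to any controller, even one that knows $J$ and $h$.

**Theorem 9.** *Let Assumptions 1–2 hold, and fix $\beta\in\mathcal{KL}$ and $b\ge0$. Suppose that for all $\Delta,\nu,\delta>0$ there are $c,T>0$ and continuous trajectories $\theta(\cdot\,;\theta_0)$, starting at each $\theta_0\in\mathcal C\cap B_\Delta$, that satisfy (10) and (3). Then $\mathcal C$ is connected. If the trajectories are jointly continuous in $(t,\theta_0)$, then $\mathcal C$ is contractible.*

*Proof.* Let $K\subset X\cap B_\Delta$ be compact. For $\nu\le1$, all trajectories lie in $B_\rho$ with $\rho=\beta(\Delta+b,0)+1$. Take the inward flow with $\chi=1$ on $B_\rho$.

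The map $\Psi_1$ sends $\mathcal C\cap B_\rho$ into $X$. By compactness, it also sends $B_\rho\cap\{h\ge-\delta\}$ into $X$ for small $\delta$. Choose $\nu\le1$ so that $\Psi_1(B_{2\nu})$ lies in a ball contained in $X$. Then choose $t_1$ with $\beta(\Delta+b,t_1/T)\le\nu$.

From $x\in K$, follow $\Psi_s(x)$ for $0\le s\le1$. Next follow $\Psi_1(\theta(t;x))$ for $0\le t\le t_1$, and finally the segment to $\Psi_1(\theta^*)$. By (3), this path lies in $X$. So $X$ is connected, and hence so is $\mathcal C$.

Under joint continuity, these paths contract $K$ within $X$. Whitehead's theorem completes the proof. ∎

The second result concerns the budget in (10). Call a law *model-free* if, whenever two problems agree on an open set, their trajectories from the same initial state coincide for as long as one of them stays in that set.

**Theorem 10.** *Let Assumptions 1–2 hold with $J\in C^{1,1}$. Let $x\ne\theta^*$ be a local minimizer that is an isolated KKT point. Then there is a barrier $\tilde h$, equal to $h$ near $x$, such that $(J,\tilde h)$ satisfies Assumptions 1–3, has a compact contractible safe set, and has $x$ as its only KKT point. For small $\nu$, no model-free law started at $x$ satisfies (2) for both problems.*

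*Proof.* Choose $r$ so that $x$ is the only KKT point in $B_{2r}(x)$ and minimizes $J$ on $\mathcal C\cap B_{2r}(x)$. Then $J>J(x)$ on $\mathcal C\cap B_r(x)\setminus\{x\}$, since a point of equality would be a local minimizer and hence a KKT point.

Choose $\gamma>0$ with $J>J(x)+\gamma$ on $\mathcal C\cap\partial B_r(x)$. Put $f=A\,(J(x)+\gamma-J)$, with $A>0$ so large that $f(x)>h(x)+1$. For $0<\epsilon<1$, let $\phi(s)=|s|$ if $|s|\ge\epsilon$, and $\phi(s)=(s^2+\epsilon^2)/(2\epsilon)$ otherwise. Define the smoothed minimum

$$\bar h=\tfrac12\big(h+f-\phi(h-f)\big).$$

This function is $C^{1,1}$, lies between $\min\{h,f\}-\epsilon/4$ and $\min\{h,f\}$, equals $h$ near $x$, and is negative on $\partial B_r(x)$. Using a cutoff, choose a $C^{1,1}$ function $\tilde h$ that equals $\bar h$ on $B_r(x)$ and is negative outside it. Its safe set is a compact subset of $\mathcal C\cap B_r(x)$ containing $x$.

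An interior KKT point of the new problem is a zero of $\nabla J$, so it equals $x$. At a boundary point $y$ we have $\nabla\tilde h=\vartheta\nabla h-(1-\vartheta)A\nabla J$ with $\vartheta\in[0,1]$. There are three cases.

- If $f-h\ge\epsilon$, then $h(y)=0$ and $\nabla\tilde h=\nabla h\ne0$. The KKT condition is the old one.
- If $h-f\ge\epsilon$, then $f(y)=0$, so $y\ne x$ and $\nabla\tilde h=-A\nabla J\ne0$. Thus $y$ is not a KKT point.
- Otherwise $0\le h,f\le2\epsilon$ at $y$. On the compact set $B_r(x)\cap\{h=f=0\}$, we have $\nabla h\ne0$ and $\nabla J$ is not a nonnegative multiple of $\nabla h$. This condition is open, so it holds at $y$ for small $\epsilon$. It excludes both $\nabla\tilde h(y)=0$ and $\nabla J(y)=\lambda\nabla\tilde h(y)$ with $\lambda\ge0$.

So the new problem satisfies Assumptions 1–3, with $\mathcal D$ equal to its safe set, and $x$ is its only KKT point. Its safe set is contractible by Lemma 3 with $G=J-J(x)$.

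Now take $\nu<\|x-\theta^*\|/2$ so small that $\tilde h=h$ near $B_\nu(x)$. If (2) holds for the new problem, the trajectory from $x$ stays in $B_\nu(x)$. The same trajectory then occurs in the original problem, where it violates (2) for large $t$. ∎

A *scheme* is a family of model-free laws with trajectories continuous in $(t,\theta_0)$. It is indexed by finitely many constants, tuned in a fixed order, each taken sufficiently small or sufficiently large.

A scheme *solves* a problem if, for all $\Delta,\nu,\delta>0$, every sufficiently fine tuning gives (2) and (3) on $\mathcal C\cap B_\Delta$. The function $\beta$ may depend on constants fixed before $(\Delta,\nu,\delta)$, such as $\kappa$, but on nothing chosen later. Any two problems share a sufficiently fine tuning, since at each step we can take the stricter threshold.

**Corollary 11.** *Consider the problems that satisfy Assumptions 1–2 and have $J\in C^{1,1}$ with finitely many KKT points. Let $\mathcal G$ consist of those for which $\mathcal C$ is contractible and $\theta^*$ is the only local minimizer. The algorithm of Section II solves every problem in $\mathcal G$. A scheme that solves every problem in $\mathcal G$ solves none of the others.*

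*Proof.* Assumption 3 holds automatically, so Theorem 7 gives the first claim. Theorem 9 excludes safe sets that are not contractible. If there is another local minimizer, Theorem 10 supplies a second problem, which lies in $\mathcal G$. A tuning shared by the two problems would contradict that theorem. ∎

## VII. Examples

*A saddle and a local maximum.* On $\mathbb R^2$, take $J=(\|\theta\|^2-1)^2+\frac32\theta_1$ and $h=\theta_1+1$. The minimizer is $(-1,0)$. The other KKT points are $(\frac12,0)$ and $(\frac{\sqrt{13}-1}{4},0)$. Both are equilibria of the exact dynamics of [1]. Neither is a local minimizer, since $\partial^2J/\partial\theta_2^2<0$ at both. Theorem 7 gives (2) and (3) with $\mathcal D=\mathbb R^2$.

*Two nonsmooth wells.* Let $e_1$ be a unit vector, $J=\min\{\|\theta-e_1\|,\ \|\theta+e_1\|+\frac12\}$ and $h=4-\|\theta\|^2$. The wells merge at level $5/4$, so $d^*=3/4$. For any $b>3/4$, Theorem 7 gives practical convergence to $e_1$ with practical safety, uniformly on any ball of initial conditions. This includes starting at the local minimizer $-e_1$.

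*An obstacle.* On $\mathbb R^2$, take $J=\|\theta-(3,0)\|^2$, $h=\|\theta\|^2-1$ and $\mathcal D=\mathcal C$. The only other KKT point is $(-1,0)$, which is not a local minimizer, so $d^*=0$. The safe set is connected but not contractible. By Theorem 9, no controller with continuous dependence on the initial condition achieves (2) and (3) for all $\Delta,\nu,\delta$. By Theorem 8, the switched algorithm does.

## VIII. Conclusion

Semi-global practical stability with practical safety does not require a unique KKT point. Under Assumptions 1–3, a contractible safe set and the absence of spurious local minima are enough. For smooth problems with finitely many KKT points, these conditions describe the largest class that a continuous model-free scheme covering them can solve. A transient budget deals with spurious minima, and one switch deals with obstacles. Finding classes of safe sets on which the exhaustive search can be replaced by an efficient one remains open.
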